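# A percolation formula for the detection boundary of signal clusters on phylogenetic trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how weak a cluster of signals on a phylogenetic tree can be and still be detected when its position, length and shape are unknown. Open each node independently with probability $e^{-I}$, where $I$ is the Kullback–Leibler information that the node would carry if it were affected. We show that detection is possible essentially when no candidate cluster is likely to be entirely open. The underlying bounds are finite-sample and hold for every tree, every family of connected clusters and arbitrary node distributions, including Dirichlet-tree multinomial counts. The number of tips of the clusters enters through an exponential factor, which cannot be avoided. When this number is bounded, the formula gives the sharp minimax boundary, and a polynomial-time scan attains it while flagging the true cluster. We also prove that any global test can be converted into a scan with no loss of signal strength. Applications give explicit boundaries on standard trees, where a scan over triplets can lose an unbounded factor in sample size.

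## 1 Introduction

A microbiome study records the counts of many operational taxonomic units (OTUs) in each subject, together with a phylogenetic tree that relates them. The Dirichlet-tree multinomial (DTM) model [Dennis (1991), Wang and Zhao (2017)] describes how the reads reaching each internal node are divided among its children. A comparison between groups thereby becomes a collection of small testing problems, one for each node.

Tang, Ma and Nicolae (2016) observed that affected nodes tend to form chains along lineages. Their PhyloScan procedure adds the statistics of a node, its parent and one child, and takes the maximum over all such triplets. They chose triplets as a compromise, since the length and shape of the clusters are not known in advance. This leaves open what the best test can achieve on a given phylogeny, and whether that test is a scan.

Sharp answers are known in special cases. For Gaussian signals on a root-to-leaf path of the complete binary tree, Arias-Castro et al. (2008) found the threshold $\sqrt{2\log 2}$. Berger and Peres (2013) treated rays from the root of a general infinite tree, with one pair of distributions on a finite alphabet. Their threshold for the Kullback–Leibler information is the logarithm of the branching number. Intervals on a line are well understood [Dümbgen and Spokoiny (2001), Chan and Walther (2013)]. For other families, Addario-Berry et al. (2010) and Arias-Castro, Candès and Durand (2011) give general bounds and match them in various examples. These results do not give the boundary for a typical phylogeny, which is finite and irregular, has very unequal information at its nodes, and may carry a branching cluster that starts anywhere.

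We give one formula for all such problems. Theorem 1 bounds the best possible power from both sides in terms of an auxiliary percolation on the tree, and the two bounds give the same leading constant. Theorem 2 shows that scanning remains near optimal even inside the transition between detectable and undetectable signals.

Our construction owes its starting point to the capacity estimate for percolation of Lyons (1992) and to its proof by Benjamini, Pemantle and Peres (1995), who order the leaves and use a one-sided kernel. The lower bound uses the truncated second moment method [Ingster and Suslina (2003)]. Its prior is spread out in the sense familiar from work on expectation thresholds [Frankston et al. (2021)]. Percolation has a different role in Arias-Castro and Grimmett (2013), where the test statistic itself is the largest component of the thresholded data.

Section 2 reviews the DTM and the triplet scan. Section 3 formulates the testing problem. Section 4 constructs the scan and states the theorems. Section 5 applies them to standard tree shapes, and Section 6 discusses their limits. The proofs are in the appendix.

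## 2 Dirichlet-tree multinomial and the triplet scan

Let $\mathcal I$ be the set of internal nodes of a rooted phylogeny. We regard $\mathcal I$ as a tree in its own right, drawn with the root on top, and put $K=|\mathcal I|$. For subject $i\le n$, let $N_i(A)$ be the number of reads under node $A$, and let $\boldsymbol x_i(A)$ be their division among the children of $A$. Given the sequencing depths, the DTM probability is

$$\prod_{i=1}^n\prod_{A\in\mathcal I} f\big(\boldsymbol x_i(A)\mid N_i(A);\nu_A,\boldsymbol\pi_A\big),\tag{1}$$

where $f$ is the Dirichlet-multinomial mass function with dispersion $\nu_A$ and mean $\boldsymbol\pi_A$.

Tang, Ma and Nicolae (2016) showed that the node-wise p-values for a cross-group comparison are asymptotically independent under the global null. They convert them into $\chi^2_1$ variables $Z_A$ and maximize $\sum_{A\in S}Z_A$ over triplets $S$. For two groups and a binary tree, the corresponding large-sample model under local alternatives is

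$$Z_A=(Y_A+\mu_A\mathbf 1\{A\text{ is affected}\})^2,\qquad Y_A\overset{i.i.d.}{\sim}N(0,1),\tag{2}$$

where $\mu_A^2$ is proportional to the sample size. Our framework contains both (1) and (2).

## 3 Signal clusters and hypothesis testing

### 3.1 Model formulation

Each node $A$ of a finite rooted tree $\mathcal I$ carries an observation $X_A$ in a standard Borel space. Let $[A]$ consist of $A$ and its ancestors, and let $\mathcal F_A$ be generated by the observations at the strict ancestors. A law is *top-down* if the observations are drawn with parents before children, and the conditional law of $X_A$ given the past depends only on $\mathcal F_A$.

Node $A$ has a null conditional law $F_A$ and an alternative conditional law $G_A\ll F_A$. The density $\ell_A=dG_A/dF_A$ is a function of $X_{[A]}$. For $S\subset\mathcal I$, let $P_S$ be the top-down law that uses $G_A$ on $S$ and $F_A$ elsewhere, and write $P_0=P_\emptyset$. Then

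$$\frac{dP_S}{dP_0}=\ell_S:=\prod_{A\in S}\ell_A,\qquad E_0\ell_S=1 .\tag{3}$$

We measure the information at a node by the conditional Rényi divergence

$$D_s(A)=\frac1{s-1}\log\int \ell_A^{\,s}\,dF_A,\qquad s>0,\ s\ne1,$$

which is $\mathcal F_A$-measurable. Its counterpart at $s=1$ is the Kullback–Leibler information $I_A$. In (2) these quantities are constants. In (1), with specified null and alternative parameters, $D_s(A)$ is a sum of $n$ independent terms, the $i$th being a function of $N_i(A)$.

A *cluster* is a nonempty connected set $S\subset\mathcal I$. Its highest node is its *top* $t(S)$, and its nodes with no child in $S$ are its *tips*. A *chain* is a cluster with one tip. Throughout, $\mathcal B$ is an arbitrary nonempty family of clusters with at most $r$ tips each. Its members may differ in position, size and shape. For example, the triplets form a family with $r=1$.

### 3.2 Hypothesis testing

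We test $P_0$ against $\{P_S:S\in\mathcal B\}$. The minimax risk is

$$R^*=\inf_\phi\Big\{E_0\phi+\max_{S\in\mathcal B}(1-E_S\phi)\Big\},$$

where $\phi$ ranges over all tests with values in $[0,1]$.

A *scan* decides for each cluster whether to flag it, using only the data on that cluster and its ancestors. It rejects $P_0$ when some cluster is flagged. We count a scan as successful under $P_S$ only if it flags $S$ itself. Our lower bound applies to all tests, whereas our upper bounds meet this stronger requirement.

## 4 The percolation scan

### 4.1 Overview

Suppose first that $G_A$ is $F_A$ conditioned on an event of probability $p_A$, so that $I_A=-\log p_A$. A natural test rejects when these events occur at every node of some $S\in\mathcal B$. Its level is a percolation probability. We will show that noisy problems behave like this one when $p_A=e^{-I_A}$.

Let $h:\mathcal I\to[0,\infty)$ be a deterministic cost, and write $h(S)=\sum_{A\in S}h(A)$. Open each node independently with probability $e^{-h(A)}$, and call a set open if all its nodes are open. Define

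$$\Pi(h)=P(\text{some }S\in\mathcal B\text{ is open}),$$

$$\mathcal N(h)=E\,\#\{\text{open connected components that contain a member of }\mathcal B\}.$$

Clearly $\Pi(h)\le\mathcal N(h)$.

Given $h$, a level $\alpha\in(0,1)$ and a parameter $\delta\in(0,1)$, the *percolation scan* proceeds as follows.

(a) Order $\mathcal B$ as $S_1,\dots,S_b$, with deeper tops first.

(b) For $i=1,\dots,b$, set

$$m_i=e^{-h(S_i)}\Big(1-\sum_{j<i}m_j\,e^{h(S_i\cap S_j)}\Big)_+ ,$$

and let $M=\sum_i m_i$.

(c) Flag $S_i$ if

$$W_i:=\sum_{j\le i}m_j\,\ell_{S_i\cap S_j}^{\,1-\delta}\ \ge\ \frac{\delta^{-r}M}{\alpha}.$$

Empty products equal one. The greedy step (b) gives a cluster only the weight it still needs after borrowing from earlier clusters. A cluster is determined by its top and its tips, so $b\le K^{r+1}$. The whole procedure takes $O(b^2K)$ arithmetic operations and needs no simulation.

### 4.2 Bounding the error probabilities

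The information at a node may be random, so we record how often it falls on the wrong side of $h$:

$$\eta_-=\max_{S\in\mathcal B}P_S\big\{(1-\delta)D_{1-\delta}(A)<h(A)\text{ for some }A\in S\big\},$$

$$\eta_+=\max_{S\in\mathcal B}P_S\big\{(1+\delta)D_{1+\delta}(A)>h(A)\text{ for some }A\in S\big\}.$$

For independent observations, $\eta_-=0$ whenever $h\le(1-\delta)D_{1-\delta}$, and $\eta_+=0$ whenever $h\ge(1+\delta)D_{1+\delta}$. For DTM counts, they are controlled by tail probabilities of sums over subjects.

**Theorem 1.** *Let $\mathcal B$ be any family of clusters with at most $r$ tips in any finite rooted tree. Let $h$ be any cost and let $\alpha,\delta\in(0,1)$.*

*(i) Under every top-down law, the probability that the percolation scan flags a cluster all of whose nodes follow their null conditional laws is at most $\alpha$. Moreover, for every $S\in\mathcal B$,*

$$P_S(S\text{ is not flagged})\le\eta_-+\Big(2\delta^{-r}\,\frac{\Pi(h)}{\alpha}\Big)^{\delta/(1-\delta)}.\tag{4}$$

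*(ii) Every test $\phi$ with $E_0\phi\le\alpha$ satisfies*

$$\min_{S\in\mathcal B}E_S\phi\le\alpha+3\sqrt{\eta_+}+4\Big(e^{10r/\delta}\,\frac{\alpha}{\mathcal N(h)}\Big)^{\delta/16}.\tag{5}$$

The proof is in Appendices A1–A3.

Since $\Pi\le\mathcal N$, either quantity can be used in both bounds. Thus the smallest level at which the signal can be detected is a percolation probability, up to a small change in the costs and a factor $C^r$. The constant $C$ depends only on $\delta$ and the required power. It does not depend on the tree, the cluster sizes or the distributions.

In model (2) we have $\ell_A=e^{-\mu_A^2/2}\cosh(\mu_A\sqrt{Z_A})$ and $I_A=I(\mu_A)$, where

$$I(\mu)=E\log\cosh(\mu Y)-\mu^2/2,\qquad Y\sim N(\mu,1).$$

Here $I(\mu)\sim\mu^4/4$ as $\mu\to0$, and $I(\mu)\sim\mu^2/2$ as $\mu\to\infty$. Write $cI$ for the cost $A\mapsto cI_A$.

**Corollary 1.** *Consider any sequence of trees, families and amplitudes in model (2), and fix $\varepsilon\in(0,1)$.*

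*(i) If $r^{-1}\log\Pi((1-\varepsilon)I)\to-\infty$, then $R^*\to0$. Percolation scans achieve this and flag the true cluster with probability tending to one.*

*(ii) If $r$ is bounded and $\liminf\Pi((1+\varepsilon)I)>0$, then $\liminf R^*>0$.*

*(iii) If $r^{-1}\log\mathcal N(h)\to\infty$ for some costs $h\ge(1+\varepsilon)I$, then $R^*\to1$.*

*The same statements hold for independent $N(0,1)$ observations with mean shifts $\mu_A$, where $I_A=\mu_A^2/2$.*

See Appendix A4 for the proof.

For bounded $r$, the detection boundary is therefore the percolation threshold, including its constant. The critical probability of an infinite tree is the reciprocal of its branching number [Lyons (1990)], so for rays from the root this is the threshold of Berger and Peres (2013).

In model (2), $W_i$ is increasing in every $Z_A$. The guarantee (4) consequently persists when the amplitudes on $S$ exceed the values $\mu_A$ used to build the scan, whatever the signal elsewhere. To let the amplitude depend on the cluster size $k$, one can run a separate scan for each size at level $\alpha/\{k(k+1)\}$.

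The boundary is also easy to compute for the family of all chains with $k$ nodes. For $0\le j<k$, let $q_A(j)$ be the probability that the subtree of $A$ contains no open chain with $k$ nodes, and no open chain with top $A$ and more than $j$ nodes. With $p_A=e^{-h(A)}$ and products over the children $C$ of $A$,

$$q_A(j)=(1-p_A)\prod_C q_C(k-1)+\mathbf 1\{j\ge1\}\,p_A\prod_C q_C(j-1).$$

This gives $\Pi(h)=1-q_{\rm root}(k-1)$ in $O(Kk)$ operations.

### 4.3 Comparison with arbitrary tests

Theorem 1 allows a small relative change in the information. The next result allows none, and it does not require the signal distribution to be specified. Let $[S]$ denote $S$ together with its ancestors.

**Theorem 2.** *Let $\phi$ be any test with $E_0\phi\le\alpha$. Among all clusters with at most $r$ tips, flag $S$ when $E_0[\phi\mid X_{[S]}]\ge1/2$. Then*

$$P_0(\text{some cluster is flagged})\le4\cdot81^r\alpha .$$

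*For every such $S$ and every law $P$ whose density with respect to $P_0$ is a function of $X_{[S]}$,*

$$P(S\text{ is not flagged})\le2(1-E_P\phi).$$

*If the observations are independent under $P_0$, the same holds with $X_S$ in place of $X_{[S]}$ and $16\cdot 81^r$ in place of $4\cdot81^r$.*

See Appendix A5 for the proof.

For bounded $r$, whenever any sequence of tests has vanishing risk, a sequence of scans has vanishing risk and flags the true cluster.

The exponential dependence on $r$ is necessary in both Theorem 1(ii) and Theorem 2. Take a binary tree with $r$ leaves and attach a pair of new nodes below each leaf. The old nodes carry constant data. The new nodes carry fair bits under $F_A$ and the value 1 under $G_A$. Let $\mathcal B$ consist of the clusters that contain all old nodes and one node of each pair.

Consider the test that rejects when every pair contains a 1 and at least $5r/12$ pairs contain two. Given the first condition, the number of such pairs is binomial with success probability $1/3$ under $P_0$ and $1/2$ under $P_S$. By Hoeffding's inequality, the test has level at most $(3/4)^re^{-r/72}$ and power at least $1-e^{-r/72}$.

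In contrast, a scan that flags each true cluster with positive probability must reject whenever every pair contains a 1, so its level is at least $(3/4)^r$. Also, for $h=(1+\delta)D_{1+\delta}$,

$$\mathcal N(h)=\{1-(1-2^{-1-\delta})^2\}^r,$$

which exceeds $(3/4)^re^{-r/144}$ when $\delta$ is small. No subexponential factor can therefore replace $e^{10r/\delta}$ in (5) or $81^r$ in Theorem 2.

## 5 Application to standard tree shapes

We work in model (2). Unless stated otherwise, all nodes have the same amplitude $\mu$.

### 5.1 Caterpillar trees

Let $\mathcal I$ be a path, and let $\mathcal B$ contain all chains with $k$ nodes, where $k=o(K)$. Counting the tops of open runs gives

$$\mathcal N(h)=e^{-hk}\{1+(K-k)(1-e^{-h})\}.$$

This is exactly the bound of Hunter (1976) and Worsley (1982) for the union probability $\Pi(h)$. With $h=c\,k^{-1}\log(K/k)$, it tends to zero for $c>1$ and to infinity for $c<1$. By Corollary 1, the boundary is

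$$I(\mu)=k^{-1}\log(K/k).$$

For $k\gg\log(K/k)$, this reads $\mu^2\sim2\{k^{-1}\log(K/k)\}^{1/2}$.

### 5.2 Balanced trees

Let $\mathcal I$ be the complete binary tree with levels $1,\dots,d$. Let $\mathcal B$ contain all clusters with $k$ nodes and at most $r$ tips, where $r$ is fixed and $k/d\to a\in(0,r)$. We claim that the boundary is

$$I(\mu)=I^*:=\Big(\frac1a+1-\frac1r\Big)\log2 ,\tag{6}$$

with $R^*\to0$ above it and $R^*\to1$ below it. Allowing $r$ tips instead of one thus costs exactly $(1-1/r)\log 2$ units of information per node.

For the upper bound, note that a member of $\mathcal B$ has its top at level at most $d+1-k/r$. Given the top, it is specified by the attachment points and lengths of at most $r$ chains, and by one left-right choice per node. Hence

$$\Pi(h)\le(k+1)^{2r}\,2^{d+1-k/r+k}\,e^{-hk},$$

which tends to zero for $h>I^*$.

For the lower bound, take $\log 2<h<I^*$ and put $p=e^{-h}$. The number of open chains with $j$ nodes hanging directly below a given node has mean $(2p)^j$ and second moment at most $(2p)^j/(1-2p)$. Such a chain therefore exists with probability at least $(1-2p)(2p)^j$.

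Under each node at level $d-\lceil k/r\rceil-r$, fix a cluster with that top, $2r-1$ nodes and $r$ tips. Require it to be open and the parent of its top to be closed. Require also that its tips continue into open chains of prescribed lengths, each at most $\lceil k/r\rceil$ and summing to $k-2r+1$. This event has probability at least a constant times $(2p)^k$, and different tops give different components. Therefore $\mathcal N(h)\ge c\,2^{d-k/r}(2p)^k\to\infty$, which proves (6).

The formula also handles information that varies with depth, as it does for read counts. Let $\mathcal B$ contain the root-to-leaf chains, let every node at level $j$ have information $I_j$, and put $H_j=I_1+\dots+I_j$. First and second moments give

$$\Big(\sum_{j\le d}2^{1-j}e^{cH_j}\Big)^{-1}\le\Pi(cI)\le\min_{j\le d}2^{j-1}e^{-cH_j}.$$

Hence $R^*\to0$ if $\max_j\{(1-\varepsilon)H_j-j\log2\}\to\infty$. Conversely, $R^*$ stays away from zero if $\max_j\{(1+\varepsilon)H_j-j\log2\}$ is bounded above, as one sees by taking $c=1+\varepsilon/2$. For equal Gaussian shifts this recovers the threshold $\sqrt{2\log2}$ of Arias-Castro et al. (2008).

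### 5.3 Comparison with the triplet scan

Consider any binary tree, a true cluster $S$ with $k=K^{o(1)}$ nodes, and $\mu^2\le(2/3-\varepsilon)\log K$. Couple the null and the alternative through the variables $Y_A$ in (2).

At most $7k$ triplets meet $S$. With probability tending to one, their statistics are at most $(2-3\varepsilon+o(1))\log K$ under both hypotheses. All but $O(k)$ nodes belong to a triplet disjoint from $S$, and the largest $Y_A^2$ among them is $(2+o_P(1))\log K$. The maximum over triplets is thus the same under both hypotheses with probability tending to one, so the triplet scan is asymptotically powerless.

On the balanced tree, (6) shows that a constant $\mu$ suffices. The triplet scan therefore needs a sample larger by a factor of order at least $\log K$. On the caterpillar with $\log K\ll k=K^{o(1)}$, the factor is of order at least $\sqrt{k\log K}$.

## 6 Discussion

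For clusters with a bounded number of tips, the tree, the family of candidates and the information at the nodes determine the detection boundary through a single percolation problem. A scan attains this boundary with strong control of the family-wise error rate.

For counts, our theorems treat the null parameters in (1) as specified. With unknown parameters one can work with node p-values, as PhyloScan does. The error control in Theorem 1(i) uses only $E[\ell_A\mid\mathcal F_A]\le1$ at null nodes. It therefore holds when $\ell_A$ is a decreasing probability density evaluated at a conditionally valid p-value. Model (2) is a large-sample idealization of that procedure, and we have not proved that the approximation is uniform when the tree grows with the sample size. The numerical constants in the theorems have not been optimized.

The boundary for clusters that branch at a positive fraction of their nodes remains open, and the example in Section 4.3 shows that the percolation formula can fail there. On the balanced tree with no restriction on the tips, (6) gives the lower bound $(1/a+1)\log2$. A Bonferroni scan over the at most $2^d4^k$ clusters gives the upper bound $(1/a+2)\log2$. We do not know the exact value.

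## Appendix

### A1. Two preliminary facts

For a cluster $S$, let $\mathcal U(S)$ consist of the empty set and all clusters $U\subset S$ with top $t(S)$.

Suppose two clusters $S$ and $S'$ meet. Their tops lie on a common lineage, and their intersection is a cluster whose top is the deeper of the two. Hence

$$S\cap S'\in\mathcal U(S')\quad\text{whenever }t(S')\text{ is at least as deep as }t(S).\tag{7}$$

This also holds when the clusters are disjoint.

**Lemma 1.** *Let $S$ have at most $r$ tips. Under a top-down law, let $\xi_A\ge0$ be functions of $X_{[A]}$ with $E[\xi_A\mid\mathcal F_A]\le1$ for $A\in S$. Put $\xi_U=\prod_{A\in U}\xi_A$. Then for $0<a<1$,*

$$E\max_{U\in\mathcal U(S)}\xi_U^{\,a}\le(1-a)^{-r}.$$

*Proof.* Let $\gamma_l$ be the path from $t(S)$ to the $l$th tip, with $\gamma_1,\dots,\gamma_{l-1}$ removed. These chains partition $S$. Every $U\in\mathcal U(S)$ meets each of them in an initial segment, possibly empty. Thus $\max_U\xi_U\le\prod_l\xi_l^*$, where $\xi_l^*$ is the largest product over an initial segment of $\gamma_l$.

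Reveal the strict ancestors of $t(S)$, and then $\gamma_1,\gamma_2,\dots$, each from top to bottom. Given the data preceding $\gamma_l$, the products along $\gamma_l$ form a nonnegative supermartingale started at one. By Ville's inequality, $\xi_l^*$ exceeds $x$ with conditional probability at most $1/x$. The conditional mean of $(\xi_l^*)^a$ is therefore at most

$$1+\int_1^\infty ax^{a-2}\,dx=(1-a)^{-1}.$$

Integrating out the chains in reverse order proves the lemma. ∎

We also use the following identity, valid under $P_S$ for $A\in S$:

$$E_S[\ell_A^{\,s-1}\mid\mathcal F_A]=e^{(s-1)D_s(A)}.\tag{8}$$

### A2. Proof of Theorem 1(i)

Put $s=1-\delta$. By the definition of the weights,

$$\sum_{j\le i}m_j\,e^{h(S_i\cap S_j)}\ge1,\quad\text{with equality if }m_i>0.\tag{9}$$

In the percolation, let $V=\sum_i m_ie^{h(S_i)}\mathbf 1\{S_i\text{ is open}\}$. Then $EV=M$, and the equality case of (9) gives

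$$EV^2=\sum_{i,j}m_im_j\,e^{h(S_i\cap S_j)}\le2\sum_im_i\sum_{j\le i}m_j\,e^{h(S_i\cap S_j)}=2M.$$

By the Cauchy–Schwarz inequality, $\Pi(h)\ge(EV)^2/EV^2$. Hence

$$M\le2\Pi(h).\tag{10}$$

Now fix any top-down law. Let $\xi_A=\ell_A$ at the nodes that follow their null conditional laws, and $\xi_A=0$ elsewhere. By (7), every cluster $S_i$ consisting of null nodes satisfies

$$W_i\le\sum_{j=1}^b m_j\max_{U\in\mathcal U(S_j)}\xi_U^{\,s}.$$

The right side does not depend on $i$, and by Lemma 1 its mean is at most $\delta^{-r}M$. Markov's inequality proves the first assertion.

For the second assertion, fix $S=S_i$ and write $U_j=S_i\cap S_j$ for $j\le i$. Let $\lambda_j$ be the numbers $m_je^{h(U_j)}$, normalized to sum to one. By (9),

$$W_i\ge\sum_{j\le i}\lambda_j\,\ell_{U_j}^{\,s}\,e^{-h(U_j)}.$$

Let $\mathcal E$ be the event that $h(A)\le sD_s(A)$ for all $A\in S$. The function $x\mapsto x^{-\delta/s}$ is convex and decreasing. On $\mathcal E$ we therefore have

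$$W_i^{-\delta/s}\le\sum_{j\le i}\lambda_j\,\ell_{U_j}^{-\delta}\,e^{\delta h(U_j)/s}\le\sum_{j\le i}\lambda_j\prod_{A\in U_j}\ell_A^{-\delta}e^{\delta D_s(A)}.$$

By (8), each product on the right has mean one under $P_S$. Thus $P_S(W_i<w)\le\eta_-+w^{\delta/s}$ for every $w>0$. Taking $w=\delta^{-r}M/\alpha$ and using (10) gives (4). ∎

### A3. Proof of Theorem 1(ii)

Put $s=1+\delta$ and $\mathcal N=\mathcal N(h)$. Let $\omega=e^{10r/\delta}\alpha/\mathcal N$. We may assume $\omega\le1$, since otherwise (5) is trivial.

*The prior.* In each open component that contains a member of $\mathcal B$, call the member with the smallest index its representative. Define

$$\rho(S)=P(S\text{ is a representative})/\mathcal N .$$

This is a probability distribution on $\mathcal B$. In any configuration, a given node belongs to at most one representative.

For clusters $S$ and $S'$ that meet, write $U=S\cap S'$. Let $U^+$ be $U$ together with the path from $t(S)$ to $t(U)$. Both $U^+$ and $U^+\setminus U$ belong to $\mathcal U(S)$. We claim that

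$$B:=\sum_{S\cap S'\ne\emptyset}\rho(S)\rho(S')\,e^{h(U^+)/s}\le\frac{2(2/\delta)^{r+1}}{\mathcal N}.\tag{11}$$

Set $\xi_A=e^{h(A)}\mathbf 1\{A\text{ is open}\}$. These variables are independent with mean one, and $(1-1/s)^{-1}\le2/\delta$.

First consider the pairs with $t(S)\in S'$, for which $U^+=U\in\mathcal U(S)$. Fix $S$. At most one representative $S'$ contains $t(S)$, and its intersection with $S$ is open. Lemma 1 gives

$$\sum_{S'\ni t(S)}\rho(S')\,e^{h(U)/s}\le\frac1{\mathcal N}E\max_{U\in\mathcal U(S)}\xi_U^{1/s}\le\frac{(2/\delta)^r}{\mathcal N}.$$

In the remaining pairs, $t(S')$ lies in $S$ strictly below $t(S)$. This time fix $S'$. At most one representative $S$ contains $t(S')$, and then all of $U^+$ is open. Here $U\in\mathcal U(S')$, while $U^+\setminus U$ is an initial segment of the path going upward from the parent of $t(S')$.

Apply Lemma 1 to $S'$, and separately to this path regarded as a chain. The two sets of variables are independent, so the sum over $S$ is at most $(2/\delta)^{r+1}/\mathcal N$. Averaging over the fixed cluster in each case proves (11).

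*The truncation.* For $S\in\mathcal B$, define

$$\Xi_1=\max_{U\in\mathcal U(S)}\prod_{A\in U}\ell_Ae^{-D_s(A)},\qquad\Xi_2=\max_{U\in\mathcal U(S)}\ell_U^{-1}.$$

Under $P_S$, both $(\ell_Ae^{-D_s(A)})^\delta$ and $\ell_A^{-\delta}$ have conditional mean at most one for $A\in S$. This follows from (8) for the first and from $\int\ell_A^{1-\delta}dF_A\le1$ for the second. Lemma 1 with $a=1/2$ shows that $E_S\Xi_1^{\delta/2}$ and $E_S\Xi_2^{\delta/2}$ are at most $2^r$.

Put $x=2^{2(r+1)/\delta}\omega^{-1/4}$. Let $\mathcal G_S$ be the event that $\Xi_1\le x$, $\Xi_2\le x$ and $sD_s(A)\le h(A)$ for all $A\in S$. Then

$$\tau:=\sum_S\rho(S)P_S(\mathcal G_S^c)\le\eta_++2^{r+1}x^{-\delta/2}=\eta_++\omega^{\delta/8}.\tag{12}$$

On $\mathcal G_S$, every nonempty intersection $U=S\cap S'$ satisfies

$$\ell_U=\ell_{U^+}/\ell_{U^+\setminus U}\le x^2e^{h(U^+)/s}.\tag{13}$$

*The second moment.* Let $L=\sum_S\rho(S)\ell_S$ and $\tilde L=\sum_S\rho(S)\ell_S\mathbf 1_{\mathcal G_S}$, so that $E_0\tilde L=1-\tau$. We have $\ell_S\ell_{S'}=\ell_{S\cup S'}\ell_{S\cap S'}$. By (3) and (13), the mean $E_0[\ell_S\ell_{S'}\mathbf 1_{\mathcal G_S}]$ is at most one for disjoint clusters, and at most $x^2e^{h(U^+)/s}$ otherwise. Hence

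$$E_0\tilde L^2\le E_0[\tilde LL]\le1+x^2B,\qquad \operatorname{Var}_0\tilde L\le x^2B+2\tau .$$

For any test of level $\alpha$, we have $\operatorname{Var}_0\phi\le\alpha$. The Cauchy–Schwarz inequality gives

$$\min_SE_S\phi\le E_0[L\phi]\le\tau+E_0[\tilde L\phi]\le\tau+\alpha+\sqrt{\alpha(x^2B+2\tau)}.\tag{14}$$

Finally, $2^{4(r+1)/\delta}\le2^{8r/\delta}$ and $2(2/\delta)^{r+1}\le(2/\delta)^{3r}\le2^{6r/\delta}$. Since $2^{14}<e^{10}$, (11) yields $\alpha x^2B\le\omega^{1/2}$. As $\tau\le1$, the right side of (14) is at most

$$\alpha+\omega^{1/4}+(1+\sqrt2)\sqrt\tau .$$

Substituting (12) proves (5). ∎

### A4. Proof of Corollary 1

We first show that in model (2) there is an absolute constant $\kappa$ such that

$$|D_{1+\lambda}(A)-I_A|\le\kappa|\lambda|I_A\qquad\text{for }0<|\lambda|\le1/4.\tag{15}$$

Let $Y\sim N(\mu,1)$ and $\zeta=\log\cosh(\mu Y)-E\log\cosh(\mu Y)$. Then $D_{1+\lambda}-I=\lambda^{-1}\log Ee^{\lambda\zeta}$, and the logarithm is nonnegative.

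For $\mu\ge1$, $\zeta$ is a $\mu$-Lipschitz function of $Y$. Gaussian concentration gives $\log Ee^{\lambda\zeta}\le\lambda^2\mu^2/2$.

For $\mu\le1$, the inequalities $0\le\log\cosh y\le y^2/2$ give $|\zeta|\le\mu^2(1+Y^2)$. Therefore

$$Ee^{\lambda\zeta}\le1+\lambda^2E[\zeta^2e^{|\lambda\zeta|}]\le1+C\lambda^2\mu^4 .$$

The function $I(\mu)$ is continuous and positive for $\mu>0$. Taylor expansion gives $I(\mu)=\mu^4/4+O(\mu^6)$ near zero, and $\log\cosh y\ge y-\log2$ gives $I(\mu)\ge\mu^2/2-\log2$. Thus $I(\mu)\ge c\min(\mu^4,\mu^2)$, and (15) follows. For Gaussian shifts, (15) is immediate from $D_s=s\mu^2/2$.

By (15), there is a $\delta$ depending only on $\varepsilon$ for which

$$(1-\delta)D_{1-\delta}\ge(1-\varepsilon)I,\qquad(1+\delta)D_{1+\delta}\le(1+\varepsilon)I$$

at every node. The relevant term $\eta_\pm$ then vanishes in each part.

Part (i) follows from (4) with $h=(1-\varepsilon)I$ and $\alpha=\Pi(h)^{1/2}$. For part (ii), (5) and $\mathcal N\ge\Pi$ show that tests with vanishing level have vanishing worst-case power. For part (iii), (5) gives

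$$R^*\ge1-4\{e^{10r/\delta}/\mathcal N(h)\}^{\delta/16}\to1 .\qquad∎$$

### A5. Proof of Theorem 2

If $dP/dP_0$ is a function of $X_{[S]}$, then $E_P\phi=E_P\,E_0[\phi\mid X_{[S]}]$. Markov's inequality applied to $1-E_0[\phi\mid X_{[S]}]$ gives the second assertion. The first follows from $E_0\phi^2\le\alpha$, Markov's inequality and the maximal inequality

$$\Big\|\max_S\big|E_0[f\mid X_{[S]}]\big|\Big\|_2\le9^r\|f\|_2 ,\tag{16}$$

where the maximum is over all clusters with at most $r$ tips. We now prove (16).

*Reduction to independent variables.* Under $P_0$, represent $X_A$ as a function of the ancestral observations and of a uniform variable $Y_A$, with the $Y_A$ independent. Write $E_Df=E[f\mid Y_D]$, so that $E_DE_{D'}=E_{D\cap D'}$. Call $R\subset\mathcal I$ *closed* if it contains the ancestors of its nodes. For closed $R$ and $f$ a function of $X$, we have $E_Rf=E_0[f\mid X_R]$.

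Suppose each of $D_1,\dots,D_q$ ranges over its own family of sets that is totally ordered by inclusion. Positivity of conditional expectations and $q$ applications of Doob's inequality, as in Cairoli (1970), give

$$\big\|\max|E_{D_1\cap\dots\cap D_q}f|\big\|_2\le2^q\|f\|_2.\tag{17}$$

Let $f=\sum_Df_D$ be the orthogonal Hoeffding decomposition [Efron and Stein (1981)], for which $E_{D'}f=\sum_{D\subset D'}f_D$. For closed $R$, let $g_R$ be the sum of the $f_D$ for which $D$ together with its ancestors equals $R$. The $g_R$ are orthogonal, and $E_{R'}f=\sum_{R\subset R'}g_R$ for closed $R'$.

*Grouping by forks.* Let $T_u$ denote the subtree with top $u$. For a nonempty closed set with tips $v_1,\dots,v_j$, let $u_i$ be the highest node of $[v_i]$ that lies on no other $[v_l]$. We call $\mathbf u=\{u_1,\dots,u_j\}$ its *fork*. The $u_i$ are pairwise incomparable. The closed sets with fork $\mathbf u$ are exactly those with $j$ tips, one in each $T_{u_i}$, because $[v_i]\cap[v_l]=[u_i]\cap[u_l]$ for any such choice of tips.

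Let $f^{\mathbf u}$ be the sum of $g_R$ over these sets. For $w_i\in T_{u_i}$, let $\Sigma_{\mathbf u}(w_1,\dots,w_j)$ be the part of this sum in which the tips satisfy $v_i\in[w_i]$ for all $i$. Then

$$\Sigma_{\mathbf u}(w_1,\dots,w_j)=E_Df^{\mathbf u},\qquad D=\bigcap_{i=1}^j\big\{(\mathcal I\setminus T_{u_i})\cup[w_i]\big\}.$$

List $T_{u_i}$ in depth-first order with parents first, once from left to right and once from right to left. The nodes that appear no later than $w_i$ in both lists are precisely those of $[w_i]\cap T_{u_i}$. Each set in braces is therefore an intersection of two sets taken from totally ordered families. By (17),

$$\|\max|\Sigma_{\mathbf u}|\|_2\le4^j\|f^{\mathbf u}\|_2.$$

Let $\Gamma_j$ be the maximum of $|\Sigma_{\mathbf u}|$ over all arguments and all forks of size $j$, and put $\Gamma_0=|Ef|$. The $f^{\mathbf u}$ are orthogonal, so

$$\|\Gamma_j\|_2^2\le16^j\sum_{\mathbf u}\|f^{\mathbf u}\|_2^2\le16^j\|f\|_2^2.\tag{18}$$

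*Summing over a cluster.* Let $S$ have tips $t_1,\dots,t_{r'}$, where $r'\le r$. Partition $[S]$ into the chains $\gamma_i=[t_i]\setminus\bigcup_{l<i}[t_l]$. The tips of a closed set $R\subset[S]$ lie in distinct chains. Let $J$ be the set of indices of those chains.

Fix a nonempty $J$, and let $\mathbf u=\{u_i:i\in J\}$ be the fork of $\bigcup_{i\in J}[t_i]$. Nodes $v_i\in\gamma_i$, $i\in J$, are pairwise incomparable if and only if $v_i\in T_{u_i}$ for all $i$. Indeed, a node $v_i$ strictly above $u_i$ lies on some other $[t_l]$ with $l\in J$, and is then comparable with $v_l$.

The closed sets with index set $J$ therefore have their tips ranging freely over the segments $\gamma_i\cap T_{u_i}$. Each segment is either $[t_i]\cap T_{u_i}$, or this set with an initial segment removed. The sum of $g_R$ over these closed sets is thus a signed sum of at most $2^{|J|}$ values of $\Sigma_{\mathbf u}$. It follows that

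$$\max_S|E_{[S]}f|\le\sum_{j=0}^r\binom rj2^j\,\Gamma_j .$$

By (18), the right side has norm at most $\sum_j\binom rj8^j\|f\|_2=9^r\|f\|_2$. This proves (16).

If the observations are independent, take $X_A$ to be a function of $Y_A$ alone. Let $L_d$ be the set of nodes at level $d$ or deeper. Then $S=[S]\cap L_d$, where $d$ is the level of $t(S)$. Hence

$$|E_Sf|\le E_{[S]}\big(\max_d|E_{L_d}f|\big).$$

One more application of Doob's inequality gives (16) for $X_S$ with constant $2\cdot9^r$. The assertions of the theorem follow as before. ∎
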